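\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{When Later Questions Cost Less: Length-Bounded Prefix Coding
for Kraft-Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $n$ sorted weights and a convex penalty on codeword length, Baer's
algorithm finds an optimal $D$-ary prefix code with lengths in
$[l_{\min},l_{\max}]$ in $O(nL)$ time, where $L=l_{\max}-l_{\min}$. We obtain
the same time bound, using $O(n\log n)$ space, under a weaker hypothesis: each
increment of the penalty is at least $(1+\epsilon)/D$ times the preceding one,
for a fixed $\epsilon>0$. This admits concave penalties such as $\sqrt l$ and
$\log l$, for which the previous bound was $O(n^2L)$. The limiting case
$\epsilon=0$ takes $O(nL^2)$ time. For convex penalties, we reduce the time
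needed to find an optimal code of fringe at most $d$ from $O(nd^2)$ to $O(nd)$,
keeping linear space. Finally, if the Orthogonal Vectors hypothesis holds for
machines with unit-cost real arithmetic, then neither factor $L$ nor factor $d$
can be replaced by a smaller power, even for binary codes with convex penalties.
\end{abstract}

\section{Introduction}

Imagine a game of Twenty Questions that may be interrupted. Before each
question, play continues with probability $\theta$. An object requiring $l$
questions is then missed with probability $1-\theta^l$, and the questioner wants
to minimize the average of this quantity without exceeding the permitted number
of questions. The penalty is concave, since the twentieth question adds less
risk than the first. The same objective arises when a message is sent over a
link that may fail~\cite{Siege}.

A questioning strategy with $D$ possible answers is a $D$-ary prefix code.
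Following Baer~\cite{Twenty}, we confine codeword lengths to
$[l_{\min},l_{\max}]$. A codeword of length $l_{\min}+i$ is said to be on
\emph{level} $i$. With $L=l_{\max}-l_{\min}$ and $U=D^{l_{\min}}$, the problem
is:
\[
\begin{array}{ll}
\mbox{Given} & 0<w_1\le\cdots\le w_n;\quad D\ge2;\\
 & \varphi(0)<\varphi(1)<\cdots<\varphi(L)\\
\mbox{Minimize} & \sum_k w_k\varphi(\ell_k)\\
\mbox{subject to} & \sum_k D^{-\ell_k}\le U;\quad \ell_k\in\{0,\ldots,L\}.
\end{array}
\]
Note that symbols are numbered from lightest to heaviest. We allow $U$ to be any
positive integer, and we assume $U<n\le UD^L$ and $L\le n$, which loses no
interesting case. Evaluating $\varphi$, comparing reals, and the four arithmetic
operations take unit time.

Baer solves this problem in $O(nL)$ time and $O(n)$ space when $\varphi$ is
convex, that is, when the increments $c_i=\varphi(i)-\varphi(i-1)$ do not
decrease. We allow them to decrease geometrically.

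\begin{definition}
For $0\le\epsilon\le1$, the penalty is \emph{Kraft-convex with margin
$\epsilon$} if
\begin{equation}
Dc_{i+1}\ge(1+\epsilon)c_i\qquad(1\le i<L).\label{margin}
\end{equation}
\end{definition}

Margin $0$ says that the penalty is a convex function of the Kraft term
$D^{-i}$. Every convex penalty has margin $1$. The penalty $1-\theta^l$ has
positive margin for $1/D<\theta<1$. On lengths $l\ge1$, the penalties $\log l$
and $l^a$ with $a>0$ have margin $1/6$ for every $D$, because the ratio of
consecutive increments is at least $\log_2(3/2)>7/12$.

Put
\[
B=\min\{L,\;1+\lceil\log_D(1/\epsilon)\rceil\},
\]
with $B=L$ when $\epsilon=0$. Our main result is that an optimal code for a
penalty of margin $\epsilon$ can be found in $O(nLB)$ time and $O(nB\log n)$
space. For fixed $\epsilon>0$ this is Baer's time bound, although the space
bound exceeds his by a logarithmic factor.

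Section~\ref{prior} reviews earlier methods. Sections~\ref{nodes}
and~\ref{locate} show that only $O(nB)$ partial codes per level need to be
considered. Section~\ref{alg} gives the algorithm, and Section~\ref{space}
reduces its space. Section~\ref{fringe} shows that, for convex penalties, the
limited-fringe problem reduces to four length-bounded problems.
Section~\ref{lower} addresses the question, raised in~\cite{Twenty}, of whether
the running time can be lowered. Under the Orthogonal Vectors hypothesis for our
model of computation, the factor $L$ cannot be replaced by $L^{1-\delta}$ for
general convex penalties.

\section{Prior Work}\label{prior}

Three families of algorithms are relevant. The first consists of variants of
Huffman's procedure~\cite{Huff}. These handle exponential
penalties~\cite{HKT,Humb}, but not an upper bound on length.

The second is based on the Package-Merge algorithm of Larmore and
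Hirschberg~\cite{LaHi}. Baer extended it to convex penalties~\cite{Quasi} and
then to the $D$-ary length-bounded problem~\cite{Twenty}. Fujiwara and
Jacobs~\cite{FuJa} treat a separate convex cost for each symbol. These methods
solve a relaxation, the Coin Collector's problem, and use convexity to show that
its solution is a code. As we will see, that conclusion can fail
under~(\ref{margin}).

The third is dynamic programming. For the linear penalty, the problem is a
fixed-link shortest path problem with Monge weights~\cite{LaPr}. Schieber's
bound for it~\cite{Schi} was recently improved by Chi and Lian~\cite{ChLi}, who
obtain binary length-limited codes in $O(n\log(L+1))$ time. Their edge weights
do not depend on the level, as those for a nonlinear penalty do. For arbitrary
increasing penalties, Baer~\cite{Reserved} gave an $O(n^3L)$-time algorithm.
The generalized mixed-radix algorithm of Golin, Xu, and Yu~\cite{GXY} lowers
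this to $O(n^2L)$, the best published bound we know for our nonconvex cases.

We use the states of~\cite{GXY}, along with their idea of keeping running minima
along diagonals of the table. What we add is a proof that almost all states can
be discarded in advance, provided that levels without codewords are skipped.

\section{Nodeset Notation}\label{nodes}

We use the nodesets of~\cite{Larm,LaHi,Twenty}.

\begin{definition}
For $1\le k\le n$ and $1\le j\le L$, the \emph{node} $(k,j)$ lies in column $k$
and row $j$. It has \emph{weight} $w_kc_j$, \emph{width} $D^{-j}$, and
\emph{density} $w_kc_jD^j$. The total width of a set $X$ is $\rho(X)$. A set is
\emph{valid} if it has the form $\{(k,j):j\le\ell_k\}$.
\end{definition}

The weight of a valid set is the penalty of $(\ell_k)$, up to a constant that we
ignore. Since
\begin{equation}
D^{-\ell}=D^{-i}-(D-1)\sum_{j=i+1}^{\ell}D^{-j},\label{geom}
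\end{equation}
a valid set is a code exactly when its width is at least $\rho^*=(n-U)/(D-1)$.

Validity cannot be dropped. Take $D=2$, $U=1$, weights $(1,4,4)$, and increments
$(16,12,9)$, so that the margin is $1/2$. The best code has levels $(2,2,1)$ and
weight $204$. Replacing its node $(2,2)$ by $(1,3)$ and $(2,3)$ gives an invalid
set of the same width and of weight $201$.

Order the nodes by density, breaking ties by row and then by column, and give
them ranks $1,2,\ldots$ in this order. Rank increases along each row and,
by~(\ref{margin}), along each column. Among the optimal codes, fix a nodeset $Z$
that minimizes the sum of rank times width. This choice has the following
consequence.

\emph{Exchange principle:} It is impossible to obtain a code from $Z$ by
deleting a nonempty set and inserting a set of no greater width, each of whose
nodes precedes each deleted node.

Indeed, such an exchange would not increase the weight, and it would decrease
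the second objective.

Let $m_j$ be the number of nodes of $Z$ in row $j$, with $m_0=n$ and
$m_{L+1}=0$. These nodes are the first $m_j$ of their row. Otherwise, moving the
nodes of every row to its start would preserve validity and width, add no
weight, and decrease the second objective. Thus $\ell_1\ge\cdots\ge\ell_n$, and
the weight of $Z$ is
\[
\sum_{j=1}^L c_jS(m_j),\qquad S(m)=w_1+\cdots+w_m .
\]
Level $i$ is \emph{occupied} if $m_{i+1}<m_i$. Define
\begin{gather*}
U_0=U,\quad u_i=U_i-(m_i-m_{i+1}),\quad U_{i+1}=Du_i,\\
a_i=m_i-U_i=m_{i+1}-u_i .
\end{gather*}
In the code tree, $U_i$ vertices are available on level $i$, and $u_i$ remain
after its codewords are placed. For $i<\ell_1$ we have $1\le u_i<m_{i+1}$; if
the second inequality failed, all deeper symbols could move to level $i$. For
$i=\ell_1$ we have $a_i\le0$.

Let $\sigma=\rho(Z)-\rho^*\ge0$, and let $Z_i$ be the width of $Z$ in rows
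$i+2,\ldots,L$. For $m_{i+1}\le m\le m_i$, the capacity left by symbols
$m+1,\ldots,n$ is
\[
(m-a_i)D^{-i}=\sum_{k\le m}D^{-\ell_k}+(D-1)\sigma .
\]
By~(\ref{geom}), therefore,
\begin{equation}
D(m-a_i)\ge m-(D-1)D^{i+1}(Z_i-\sigma),\label{room}
\end{equation}
with equality when $m=m_{i+1}$.

\section{Locating the Optimal Nodeset}\label{locate}

We would like to trade many narrow nodes of high density for one wide node of
lower density. To preserve validity, we may delete only from the ends of
columns, and so exact change may be unavailable. The following lemma shows that
a sufficiently close approximation pays for itself. A \emph{run} is a set of
consecutive nodes in one column.

\begin{lemma}\label{change}
Let $X$ be a union of runs from distinct columns, with all nodes in rows greater
than $h$ and of density at least $t>0$. Suppose that
\[
\rho(X)\ge\Bigl(1+\frac{DB}{D-1}\Bigr)D^{-h}.
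\]
Then there is a union $Y$ of final segments of these runs such that either
$\rho(Y)=D^{-h}$, or $\rho(Y)<D^{-h}$ and $Y$ weighs more than $tD^{-h}$.
\end{lemma}

\begin{IEEEproof}
Start with remainder $r=D^{-h}$ and visit the runs in nondecreasing order of
their last rows. From each, take the longest final segment of width at most $r$,
and subtract that width from $r$. If $r$ reaches $0$, we are done, so suppose it
does not. When a run ending in row $\ell$ is visited, $r$ is a positive multiple
of $D^{-\ell}$. Every segment taken is thus nonempty.

Call a run \emph{cut} if it is not taken whole. The uncut runs have total width
less than $D^{-h}$, and any one run has width less than $D^{-h}/(D-1)$. Hence
more than $DB$ runs are cut.

If the segment taken from a cut run starts in row $j$, then afterward
$r<D^{1-j}$. All later segments therefore start in row $j$ or beyond, and at
most $D-1$ of them start in row $j$. Now let $j$ be the starting row for the
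first cut run. The segment from cut run number $DB+1$ starts in row $j+B$ or
beyond. This is impossible if $B=L$. Otherwise $D^{1-B}\le\epsilon$, and the
final remainder satisfies
\[
r<D^{1-j-B}\le\epsilon D^{-j}.
\]
The row-$j$ node of the first cut run follows another node of that run, so its
density is at least $(1+\epsilon)t$. The weight taken is consequently at least
$t(D^{-h}-r)+\epsilon tD^{-j}>tD^{-h}$.
\end{IEEEproof}

For $0\le i<L$, let $W_i(m)$ be the total width of the nodes in rows
$i+2,\ldots,L$ that precede $(m,i+1)$. Set
$b_i(m)=\lfloor D^{i+1}W_i(m)\rfloor$ and $b_i(n+1)=b_i(n)$. Then $b_i$ is
nondecreasing and lies between $0$ and $n$. Define
\begin{align*}
\alpha_i(m)&=\frac{m-(D-1)b_i(m+1)}{D}-B-2,\\
\beta_i(m)&=\frac{m-(D-1)b_i(m)}{D}+1,
\end{align*}
and put $\alpha_L(m)=0$.

\begin{lemma}\label{band}
(a) If $i<\ell_1$, then $u_i\le\beta_i(m_{i+1})$.

(b) If level $i$ is occupied, $m\ge1$, and $m_{i+1}\le m\le m_i$, then
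$m-a_i\ge\alpha_i(m)$.
\end{lemma}

\begin{IEEEproof}
(a) Write $m=m_{i+1}$ and $\ell=\ell_m\ge i+1$. Let $X$ consist of the nodes
counted by $W_i(m)$ that are not in $Z$. They lie in columns smaller than $m$,
and hence in rows greater than $\ell$. For each $(k,j)\in X$, the node
$(k,j-1)$ belongs to $X\cup Z$.

Suppose that $\rho(X)+\sigma\ge D^{-\ell}$. Delete $(m,\ell)$ from $Z$. Insert
nodes of $X$ in order of increasing row until their width equals $D^{-\ell}$ or
$X$ is exhausted. The target cannot be overshot, because the width still needed
is always a multiple of the next node's width. The result is a code, contrary to
the exchange principle. Therefore
\[
Z_i-\sigma\ge W_i(m)-\rho(X)-\sigma>W_i(m)-D^{-i-1}.
\]
Equality in~(\ref{room}) gives $Du_i<m-(D-1)(b_i(m)-1)$, which implies (a).

(b) For $i=L$ the claim says only that the remaining capacity is nonnegative.
Let $i<L$ and $k=m_{i+1}+1$. Symbol $k$ is on level $i$, so $x=(k,i+1)$ can be
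inserted into $Z$ without harming validity. Let $X$ consist of the nodes of $Z$
in rows $i+2,\ldots,L$ that follow $x$. These form final segments of columns
of $Z$.

Suppose that $X$ were wide enough for Lemma~\ref{change}, with $h=i+1$ and $t$
the density of $x$. Replacing $Y$ by $x$ would give a code. This would
contradict the exchange principle in the first case of that lemma, and
optimality in the second. Since $Z_i\le W_i(k)+\rho(X)$, we conclude that
\[
D^{i+1}Z_i<b_i(k)+2+\frac{DB}{D-1}.
\]
Now use $b_i(k)\le b_i(m+1)$ and $\sigma\ge0$ in~(\ref{room}).
\end{IEEEproof}

These bounds can be computed in $O(n)$ time per level. Let $Q_L$ be row $L$. For
$j<L$, form $Q_j$ by merging row $j$ with entries $D,2D,3D,\ldots$ of $Q_{j+1}$,
in order of rank. (This is the sampling used in fractional
cascading~\cite{ChGu}.) Each list has at most $2n$ entries. For any node $x$,
the number of entries of $Q_j$ preceding $x$ is $\lfloor D^jW\rfloor$, where $W$
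is the width of the nodes in rows $j,\ldots,L$ preceding $x$. This follows by
induction from $\lfloor\lfloor y\rfloor/D\rfloor=\lfloor y/D\rfloor$. In
particular, exactly $b_i(m)+m-1$ entries of $Q_{i+1}$ precede $(m,i+1)$.

\section{A General Algorithm}\label{alg}

A \emph{state} is an integer triple $(i,m,u)$ with
\[
0\le i<L,\quad 1\le u<m\le n,\quad \alpha_i(m)\le u\le\beta_i(m).
\]
It represents placing the $m$ lightest symbols strictly below $u$ vertices of
level $i$. The number of states on level $i$ is at most
\[
\sum_{m=1}^n\bigl(b_i(m+1)-b_i(m)+B+4\bigr)\le n(B+5).
\]

Lemma~\ref{band}(b) concerns only occupied levels, so an optimal code may have
no state on some levels. To pass over them, define the \emph{landing level} of
$(i,m,u)$ as the least $j>i$ with
\[
uD^{j-i}\ge\alpha_j(m).
\]
It exists because $\alpha_L=0$. Since $\alpha_j\le n$, it is at most
$i+\lceil\log_2n\rceil$.

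For fixed $m$, all landing levels can be found with one stack, ordered by
$uD^{-i}$ with the largest value on top. For $j=0,\ldots,L$, pop the states that
satisfy the landing inequality. Then push the states of level $j$ in increasing
order of $u$. The surviving states have values below $\alpha_j(m)D^{-j}$ and the
new ones do not, so the stack remains ordered. Each state is pushed and popped
once.

\medskip\noindent\textbf{Procedure for Kraft-convex coding}
\begin{enumerate}
\item For $0\le i\le L$, set $A_i[a]=\infty$ for $1\le a\le n$. Interpret
$A_i[a]$ as $0$ for $a\le0$.
\item For $m=1,\ldots,n$, process the states $(i,m,u)$ in decreasing order of
$i$. The \emph{value} of a state with landing level $j$ is
\[
(\varphi(j)-\varphi(i))S(m)+A_j[m-uD^{j-i}].
\]
Replace $A_i[m-u]$ by this value if the value is smaller.
\item Minimize $(\varphi(j)-\varphi(0))S(n)+A_j[n-UD^j]$ over
$0\le j\le\min\{L,\lceil\log_2n\rceil\}$.
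\end{enumerate}
Each table entry points to the state that last set it, and each state saves the
pointer it read. The code is recovered by following these pointers.

\begin{theorem}\label{main}
For sorted weights and a Kraft-convex penalty with margin $\epsilon$, the
procedure finds an optimal length-bounded code in $O(nLB)$ time. This is $O(nL)$
for fixed $\epsilon>0$ and $O(nL^2)$ for $\epsilon=0$, uniformly in $D$.
\end{theorem}

\begin{IEEEproof}
The time bound follows from the counts above.

We first show that the output is a code. During round $m$, each finite $A_i[a]$
is the weight $\sum_{h>i}c_hS(m'_h)$ of a sequence
$m\ge m'_{i+1}\ge\cdots\ge m'_L\ge0$ with
\[
(D-1)\sum_{h>i}m'_hD^{-h}\ge aD^{-i}.
\]
The zero sequence serves when $a\le0$. An update puts $j-i$ copies of $m$ in
front of such a sequence. This preserves the property, since
\[
m(D^{-i}-D^{-j})+(m-uD^{j-i})D^{-j}=(m-u)D^{-i}.
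\]
By the same identity, each finite value in step 3 is the weight of a valid set
of width at least $\rho^*$.

We next compare the output with $Z$. Call $i<\ell_1$ \emph{listed} if
$(i,m_{i+1},u_i)$ is a state. By Lemma~\ref{band}(a), this holds whenever
$u_i\ge\alpha_i(m_{i+1})$. By part (b), it holds for every occupied $i<\ell_1$.
We claim that once the state of a listed level $i$ has been processed,
\begin{equation}
A_i[a_i]\le\sum_{h>i}c_hS(m_h).\label{tail}
\end{equation}

Use downward induction on $i$. Let $m=m_{i+1}$, let $j$ be the landing level,
and let $j'$ be the first occupied level after $i$. For $i<h\le j'$ we have
$m_h=m$ and $U_h=u_iD^{h-i}$. Lemma~\ref{band}(b) gives
$U_{j'}\ge\alpha_{j'}(m)$, so $j\le j'$. The entry read is therefore $A_j[a_j]$,
and the amount added to it is the weight of $Z$ in rows $i+1,\ldots,j$.

If $j=\ell_1$, that entry is $0$. Otherwise $j$ is listed: either it is
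occupied, or $m_{j+1}=m$ and $u_j=U_j\ge\alpha_j(m)$. Its state has already been
processed, because $m_{j+1}\le m$ and $j>i$. The inductive hypothesis now
gives~(\ref{tail}).

Finally, let $j$ be the first occupied level of $Z$. Then $a_j=n-UD^j$. Also
$j\le\lceil\log_2n\rceil$, since all symbols fit on level $\lceil\log_2n\rceil$.
Level $j$ is listed or equals $\ell_1$, so step 3 returns at most the weight
of $Z$.
\end{IEEEproof}

\section{An $O(nB\log n)$-Space Algorithm}\label{space}

As in~\cite{LaHi,Twenty}, we save space by finding where an optimal code crosses
a middle level and then solving the two halves separately.

\begin{theorem}
The time bound of Theorem~\ref{main} can be attained with $O(nB\log n)$ space.
\end{theorem}

\begin{IEEEproof}
Starting from level $0$, divide the levels into batches of
$\lceil\log_2n\rceil$. Process the deepest batch first; this is also the order
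in which the lists $Q_j$ are produced. Every state lands in its own batch or in
the next deeper one. To process a batch, run the procedure on these two batches,
using the saved values for the states of the deeper one. Each level is handled
at most twice. This gives the optimal weight in $O(nLB)$ time and $O(nB\log n)$
space.

For $L\ge2$, let $h=\lfloor L/2\rfloor$. In place of its pointer, let each value
carry the pair $(m,uD^{h-i})$ from the state in its chain, if any, with
$i\le h<j$. Here step 3 counts as a state $(0,n,U)$. If the final value carries
no pair, recurse on levels $0,\ldots,h$. Otherwise we obtain $(m,v)$ such that
an optimal code has its $m$ lightest symbols below level $h$, with $v$ vertices
of that level left for them. None of these symbols can move up to level $h$.
Hence $m\ge2$ and $v\le\lceil m/D\rceil\le2m/3$.

Now solve two subproblems:
\begin{enumerate}
\item the $m$ lightest symbols, on levels $h,\ldots,L$, with $v$ roots;
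\item the other symbols and $v$ dummies of weight zero, on levels $0,\ldots,h$,
with $U$ roots.
\end{enumerate}
The optimal code restricts to feasible solutions of both. Conversely, any two
solutions combine, because the dummies reserve capacity at least $vD^{-h}$. Thus
optimal solutions combine to give an optimal code. Within each pass, zero
weights are treated as a positive infinitesimal. Values and densities are linear
in the weights, so this requires only lexicographic comparison of pairs.

At recursion depth $s$, the subproblems have at most $(5/3)^sn$ symbols in total
and at most $\lceil L/2^s\rceil$ rows each. The total time is
$O(nLB\sum_s(5/6)^s)=O(nLB)$. No subproblem has more than $n$ symbols, so
pending calls occupy $O(n\log L)$ space.
\end{IEEEproof}

\section{A Faster Algorithm for Limited Fringe}\label{fringe}

The \emph{fringe} of a code is its greatest length minus its least. To optimize
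over codes of fringe at most $d$, Baer~\cite{Twenty} solves a length-bounded
problem for each window $[j,j+d]$ and obtains $O(nd^2)$ time. The windows that
matter are those with $j_0\le j\le j_1$, where
\[
j_1=\lceil\log_Dn\rceil,\qquad j_0=\max\{0,j_1-d\},
\]
so his method in fact takes $O(nd\min\{d,\log n\})$ time. We show that four
windows suffice.

In this section $\varphi$ is convex and increasing, levels are actual lengths,
$U=1$, and $1\le d\le n$. Let $F(j)$ be the least weight of a code in window
$[j,j+d]$. For $t\ge0$ define
\begin{align*}
\pi_t(k,l)&=w_kc_l-tD^{-l},\\
P_j(t)&=t\rho^*+\sum_{k}\sum_{l=1}^{j}\pi_t(k,l)\\
&\qquad+\sum_k\sum_{l=j+1}^{j+d}\min\{\pi_t(k,l),0\}.
\end{align*}
Every code has width at least $\rho^*$, so $P_j(t)\le F(j)$.

For an upper bound we use the classical greedy solution of the fractional
knapsack problem. Take rows $1,\ldots,j$, and add nodes of the next $d$ rows in
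order of rank until the width reaches $\rho^*$. Let $t_j$ be the density of the
last node added, or $0$ if none is needed, and put $P^*_j=P_j(t_j)$. Using only
the necessary fraction of the last node gives weight $P^*_j$. The lower bounds
$P_j(t)$ apply to this fractional solution too. Using the whole node gives a
code. Thus
\begin{equation}
P_j(t)\le P^*_j\le F(j)\le P^*_j+t_jD^{-j-1}.\label{gap}
\end{equation}

\begin{lemma}\label{four}
Let $j^*$ be the largest minimizer of $P^*_j$ on $[j_0,j_1]$. Some minimizer of
$F$ on $[j_0,j_1]$ lies in $[j^*-2,\,j^*+1]$.
\end{lemma}

\begin{IEEEproof}
By convexity,
\begin{equation}
\pi_t(k,l+1)\ge\pi_t(k,l)+tD^{-l-1}.\label{grow}
\end{equation}
The difference $\Delta_j(t)=P_{j+1}(t)-P_j(t)$ equals
\[
\sum_k\bigl(\max\{\pi_t(k,j{+}1),0\}+\min\{\pi_t(k,j{+}d{+}1),0\}\bigr).
\]
It is therefore nondecreasing in $j$. Moreover,
\begin{equation}
\pi_t(n,j)\ge0\;\Longrightarrow\;
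\Delta_j(t)\ge\Delta_{j-1}(t)+tD^{-j-1}.\label{bend}
\end{equation}

Suppose $j=j^*+1\le j_1$, and take $t=t_j$. Then
$\Delta_{j-1}(t)\ge P^*_j-P^*_{j-1}>0$, which forces $\pi_t(n,j)>0$.
By~(\ref{bend}) and~(\ref{gap}), every $j'>j$ satisfies
\[
F(j')\ge P_{j'}(t)\ge P^*_j+tD^{-j-1}\ge F(j).
\]
This disposes of the windows above $j^*+1$.

If there are windows below $j^*-2$, take $j=j^*-1$ and $t=t_j$. Now
$\Delta_j(t)\le P^*_{j+1}-P^*_j\le0$. If $\pi_t(n,j)\ge0$, then~(\ref{bend})
gives $\Delta_{j-1}(t)\le-tD^{-j-1}$, and the last display holds for every
$j'<j$.

Otherwise $\pi_t$ is negative throughout rows $1,\ldots,j$, so $P^*_j$ is
$t\rho^*$ plus all the negative terms in rows $1,\ldots,j+d$.
By~(\ref{grow}), every term in row $j-1$ is below $-tD^{-j}$. Consider a code in
a window $j'<j$. If it omits a node of row $j-1$, its weight is at least
$P^*_j+tD^{-j}\ge F(j)$. If it omits none, it also belongs to window
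$j-1=j^*-2$.
\end{IEEEproof}

\begin{theorem}
For sorted weights and a convex increasing penalty, an optimal $D$-ary code of
fringe at most $d\ge1$ can be found in $O(nd)$ time and $O(n)$ space.
\end{theorem}

\begin{IEEEproof}
Whether the nodes of density at most $t$ supply enough width for window $j$ can
be tested by $d$ binary searches. To find $t_j$, use the standard method of
selection from sorted lists. Keep an interval of candidate densities in each
row, and test the median of their medians, weighted by interval size. Each test
removes at least a quarter of the candidates. Given the prefix sums $S$, we thus
obtain $t_j$ and $P^*_j$ in $O(d\log^2n)$ time, and $j^*$ in
$O(d\log^3n)=O(nd)$ time. It remains to solve the at most four windows of
Lemma~\ref{four}. The algorithm of~\cite{Twenty} solves each in $O(nd)$ time and
$O(n)$ space.
\end{IEEEproof}

\section{A Conditional Lower Bound}\label{lower}

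In view of~\cite{ChLi}, one might hope for $O(n\log L)$ time for all convex
penalties. We give evidence against this. The Orthogonal Vectors problem asks
whether two sets of $N$ vectors in $\{0,1\}^\kappa$ contain an orthogonal pair,
one from each set. The associated hypothesis (see~\cite{Will}) is that no
$\delta>0$ admits an algorithm using $N^{2-\delta}\kappa^{O(1)}$ operations. Our
reduction creates long rational numbers, so we assume the hypothesis \emph{in
the unit-cost arithmetic model of this paper}, which has no floor operation on
reals. This is formally stronger than assuming it for a word RAM.

\begin{lemma}\label{reduce}
Given $N\ge2$ vectors $v_k$ and $M$ vectors $q$ in $\{0,1\}^\kappa$, one can
construct in $O(n+L^2)$ operations a binary instance with sorted weights, a
convex increasing penalty, $l_{\min}=0$, and
\[
L=O(M(\kappa+\log N)),\qquad n=O(N\kappa+L),
\]
whose optimal weight determines whether some $\langle v_k,q\rangle$ is $0$. The
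optimum is unchanged if the length limit is removed.
\end{lemma}

\begin{IEEEproof}
We construct weights with many optimal codes for the increments $2^i$. We then
perturb the increments so that these codes evaluate the inner products.

\emph{Paths.} An unrestricted optimal binary code is full, and we may take it to
be monotonic. Then $a_i$ counts the internal vertices at depth at least $i$. The
code gives a path $n-1=a_0>a_1>\cdots>0$ with $m_i=2a_{i-1}-a_i$, as
in~\cite{LaPr}.

We will build a sorted list $g_1,\ldots,g_{2n-2}$ consisting of the $n$ weights,
called \emph{leaves}, and the \emph{packages} $2(g_{2a-1}+g_{2a})$ for
$1\le a\le n-2$. Package $n-1$ is the root. This is the exponential Huffman rule
of~\cite{HKT,Humb}. Put $H(a)=g_1+\cdots+g_{2a}$. The first $b$ packages sum to
$2H(b)$, so every step $a\to b$ satisfies
\begin{equation}
S(2a-b)+2H(b)\ge H(a),\label{tight}
\end{equation}
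the left side being a sum of $2a$ list entries.

Call the step \emph{tight} if equality holds. Equivalently, exactly $b$ packages
occur among the first $2a$ entries, for some ordering of ties. Any other step
has excess at least $\gamma$, the least positive difference between entries. By
telescoping, $\sum_i2^iS(m_i)$ equals $2H(n-1)$ on paths whose steps are all
tight, and is at least $2H(n-1)+2\gamma$ on other paths.

No value will occur more than twice in the list. Hence any choice of $2b$
smallest entries is contained in any choice of $2a$ smallest entries when $b<a$,
and the $m_i$ of a tight path are nonincreasing. Since also
$\sum_im_i2^{-i}=n-1$, every tight path is a code.

\emph{The list.} We append four parts in increasing order.

1) \emph{Chain.} Start with $J$ pairs $(y,3y)$, where $J$ is specified below.
Each $3y$ is a leaf. The first $y$ is a leaf, and each later $y$ is the package
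of the preceding pair. Scale the chain so that its last package equals $N+1$.

2) \emph{Storage.} Let $\eta=1+1/(4N)$ and $\lambda=2+2\eta$, and set
$v_{0,t}=v_{k,0}=0$. For $t=0,\ldots,\kappa$, append the stage
$y_{t,1},x_{t,1},\ldots,y_{t,N},x_{t,N}$, with leaves
\[
x_{t,k}=\eta\lambda^t\Bigl(N+k+\frac{v_{k,t}-v_{k-1,t}}{16}\Bigr).
\]
Here $y_{0,k}=N+k$ is the last chain package for $k=1$ and a leaf otherwise,
while $y_{t+1,k}=2(y_{t,k}+x_{t,k})$ is a package. By induction,
$y_{t,k}/\lambda^t$ is within $1/16$ of $N+k$. Also
$x_{t,k}/\lambda^t-(N+k)$ lies in $[3/16,\,5/8]$. Each stage is thus strictly
increasing and spans a factor of less than $2$, so it precedes all the packages
it produces. The only tight step from $y_{t+1,k}$ leads to $y_{t,k}$ if $t\ge1$,
and to $y_{0,1}$ if $t=0$.

3) \emph{Choice of vector.} While the last stage produces at least three
packages, divide them into consecutive triples and at most two leftovers. Form a
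new stage from these packages, adding a leaf equal to the middle of each triple
and a leaf equal to each leftover. A triple $y<y'<y''$ gives pairs $(y,y')$ and
$(y',y'')$. The first new package has tight steps to $y$ and $y'$, and the
second has one to $y''$. The package of a leftover pair has a tight step to that
leftover. New packages remain distinct and within a factor of $2$.

After $O(\log N)$ stages of total size $O(N)$, two packages $y<y'$ remain.
Append $y,y',y',z$, where one $y'$ is a leaf and $z=2(y+y')$ is a package. Let
$z_0=2(y'+z)$. The tight steps are $z_0\to z$, $z\to y$, and $z\to y'$. Thus
tight paths from $z_0$ can pass through storage at any index $k$. All of them
reach $y_{0,1}$ in the same number $\tau=O(\kappa+\log N)$ of steps.

4) \emph{Choice of offset.} Set $J=2M\tau$ and append
\[
z_0,\;z_1,z_1,\;z_2,z_2,\;\ldots,\;z_J,z_J,\;z_{J+1},
\]
where $z_1=2z_0$ and $z_{s+2}=2(z_s+z_{s+1})$. Both copies of $z_1$ are leaves,
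as is one copy of each of $z_2,\ldots,z_J$. The root steps to $z_{J+1}$. From
there, tight steps move back one or two places in the sequence
$z_0,z_2,z_3,\ldots,z_{J+1}$, without passing $z_0$.

Every tight path therefore has three independent portions: $p$ steps from the
root to $z_0$, then $\tau$ middle steps, then the $J$ steps of the chain. The
\emph{offset} $p$ takes every value from $M\tau+1$ to $J+1$. Set $L=2J+\tau+1$.

\emph{The perturbation.} We choose numbers $e_i$, equal to zero unless specified
otherwise, and call $\sum_ie_iS(m_i)$ the \emph{score} of a path. Consider a
tight path with offset $p$ and storage index $k$, and let
$\Sigma_k=\sum_{s=1}^k(N+s)$. Up to additive constants independent of $k$, its
value of $S(m_{p+\tau-t})$ is
\[
\begin{cases}
(1+\eta)\Sigma_k,&t=0,\\
\eta\lambda^t(\Sigma_k+v_{k,t}/16),&1\le t\le\kappa.
\end{cases}
\]
Assign the $M$ vectors $q$ to offsets spaced $\tau$ apart. For the offset $p$
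assigned to $q$, set
\[
e_{p+\tau-t}=\frac{16q_t}{\eta\lambda^t}\;\;(1\le t\le\kappa),\quad
e_{p+\tau}=-\frac{16\sum_tq_t}{1+\eta}.
\]
These assignments do not overlap. The terms in $\Sigma_k$ cancel, so the middle
portion scores $\langle v_k,q\rangle+K_q$, where $K_q$ is computable from the
prefix sums $S$. At any offset, the middle score has absolute value at most
$\Gamma=\tau S(n)\max_i|e_i|$, the maximum being over the values chosen so far.

Compute the least score $G(p)$ of a first portion with $p$ steps, for all $p$,
by dynamic programming over packages and step numbers. Then, in increasing order
of $p$, choose $e_{p+\tau+J}$ so that $G(p)$ plus the chain's score equals
$-K_q$ if $p$ is assigned to $q$, and $\Gamma+1$ if $p$ is unassigned. This is
possible because the coefficient of $e_{p+\tau+J}$ is $S(2)>0$. The choice
affects no smaller offset. It also affects no first or middle portion, since
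$p+\tau+J>J+1+\tau$. These computations take $O(L^2)$ operations. The least
score of a tight path is now $0$ if an orthogonal pair exists, and at least $1$
otherwise.

Finally, for all $i\ge1$ let $c_i=\Lambda2^i+e_i$, where
\[
\Lambda>\frac{2LS(n)\max_i|e_i|}{\min\{\gamma,1\}}.
\]
These increments are positive and increasing. Every path has a score of absolute
value at most $LS(n)\max_i|e_i|$, so an unrestricted optimum is tight and has
height at most $L$. Its weight is $2\Lambda H(n-1)$ exactly when an orthogonal
pair exists.
\end{IEEEproof}

\begin{theorem}
Assume the Orthogonal Vectors hypothesis in the unit-cost arithmetic model.
There are no constants $\delta>0$ and $C$ for which binary length-bounded
coding, with sorted weights and an arbitrary convex increasing penalty, can be
solved in $O(n^{1+o(1)}L^{1-\delta}+L^C)$ operations. The same holds for
limited-fringe coding, with $d$ in place of $L$.
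\end{theorem}

\begin{IEEEproof}
We may assume $\delta<1$ and $C\ge2$. Split one of the two sets of vectors into
groups of at most $M=\lceil N^{1/C}\rceil$, and apply Lemma~\ref{reduce} to each
group. Constructing and solving one instance would take
$N^{1+o(1)}M^{1-\delta}\kappa^{O(1)}$ operations. The total would be
$N^{2-\delta/C+o(1)}\kappa^{O(1)}$, contrary to the hypothesis. For limited
fringe, take $d=L$; the unrestricted optimum satisfies this constraint.
\end{IEEEproof}

\section{Extensions}

Several questions remain. We do not know whether the algorithm for Kraft-convex
penalties can be run in $O(n)$ space, or whether the factor $B$ is needed as the
margin tends to zero. For general penalties that violate~(\ref{margin}) even
with $\epsilon=0$, density no longer increases along columns, and our argument
does not improve the $O(n^2L)$ bound of~\cite{GXY}. Lastly, the penalty in
Section~\ref{lower} depends on the input vectors. The lower bound therefore
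leaves room for faster algorithms for a fixed nonlinear penalty, such as the
square of the length.

\end{document}
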